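# The Cost of Inference in Plausibilistic Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Algebraic conditional plausibility measures can be stored in Bayesian networks. This paper determines, for every network and up to a polynomial factor, how many operations are needed to compute the plausibility of an observation from the tables. If division is available, the cost is exponential in the treewidth, and neither commutativity nor associativity is needed. With only addition and multiplication, treewidth is replaced by one of two directed widths, according to whether multiplication is commutative and associative. In particular, there are $n$-node networks of treewidth at most 3 for which $O(n^2)$ operations suffice with division, while $2^{n/2}/(2n)$ are necessary without it.

## 1. Introduction

Halpern (2001) showed that little of probability theory is needed to justify Bayesian networks. It suffices to have an *algebraic conditional plausibility measure*, one with operations $\oplus$ and $\otimes$ that obey the sum rule, the product rule, and weak forms of distributivity and cancellation. A distinctive feature of his axioms is that they constrain the operations only on arguments that come from actual events. He suggests in closing that, under further assumptions on the plausibility values, methods such as belief propagation should carry over too.

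What does inference cost in this setting? Earlier work on abstract inference obtains the familiar treewidth bound from laws that hold for all arguments, typically those of a commutative semiring (Shenoy & Shafer, 1990; Pralet, Verfaillie, & Schiex, 2007; Kohlas & Wilson, 2008). Halpern's axioms do not supply these laws. The difference matters because the intermediate factors of variable elimination need not be conditional probabilities of the network (Koller & Friedman, 2009; Butz & Yan, 2010), and the axioms say nothing about such quantities. So the question also has a purely probabilistic form: what does inference cost if every step must be an instance of the sum, product, or quotient rule?

The main result answers this for every network. With division, the exponent is the treewidth. Without division, it is a parameter that I call the *serial width*, or the *convex width* if $\otimes$ is commutative and associative. The three exponents coincide on polytrees, but in general each can be linear in the number of nodes while the next smaller one is constant. Thus division can save an exponential factor, and in its absence so can commutativity and associativity. The lower bounds are unconditional.

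Several ingredients have precedents. The algorithm with division is in the spirit of Shachter, Andersen, and Poh (1990), who showed for probability that arc reversal can match junction-tree methods. The decompositions are variants of Darwiche's (2001) dtrees, and the serial ones resemble the monoidal decompositions of Di Lavore and Sobociński (2023). The lower bounds count the worlds that one gate can serve, following Jerrum and Snir (1982); Komarath, Pandey, and Rahul (2020) used this method to tie monotone circuit size to treewidth. Those arguments concern monomials in free variables and exclude division, which can shrink subtraction-free circuits exponentially (Fomin, Grigoriev, & Koshevoy, 2016). Here the argument must allow for division, for the identities that hold because tables are normalized, and for sums over arbitrary events. For unrestricted algorithms, hardness in terms of treewidth has been shown under complexity assumptions (Chandrasekaran, Srebro, & Harsha, 2008; Kwisthout, Bodlaender, & van der Gaag, 2010).

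Section 2 reviews plausibility and defines the model of computation. Section 3 introduces the widths, states the main theorem, and gives the separating examples. Sections 4 and 5 prove the upper and lower bounds, and Section 6 lists what is left open. Two lemmas about polynomials are proved in the appendix.

## 2. Conditional Plausibility and Bayesian Networks

### 2.1 Algebraic Conditional Plausibility Measures

Let $\mathcal X$ be a set of $n$ binary variables and $W=\{0,1\}^{\mathcal X}$ the set of worlds. A setting of some of the variables is identified with the event that it describes.

Let $D$ be a partially ordered set with least element $\bot$ and greatest element $\top\ne\bot$. In this paper, *measure* means a standard algebraic conditional plausibility measure on $W$ (Halpern, 2001). Thus $\mathrm{Pl}(U|V)\in D$ is defined for all $U\subseteq W$ and all *possible* $V$, that is, those with $\mathrm{Pl}(V)=\mathrm{Pl}(V|W)\neq\bot$. It is monotone in $U$, and
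$$\mathrm{Pl}(\emptyset|V)=\bot,\qquad \mathrm{Pl}(W|V)=\top,\qquad \mathrm{Pl}(U|V)=\mathrm{Pl}(U\cap V|V).$$
If $\mathrm{Pl}(U|V)\neq\bot$, then $U\cap V$ is possible.

Let $Dom(\oplus)$ consist of the tuples $(\mathrm{Pl}(U_1|V),\ldots,\mathrm{Pl}(U_k|V))$ with the $U_i$ disjoint. Let $Dom(\otimes)$ consist of the pairs $(\mathrm{Pl}(U|V\cap V'),\mathrm{Pl}(V|V'))$. A measure comes with binary operations on $D$ that satisfy the following conditions.

**Alg1.** $\mathrm{Pl}(U\cup U'|V)=\mathrm{Pl}(U|V)\oplus\mathrm{Pl}(U'|V)$ for disjoint $U,U'$.

**Alg2.** $\mathrm{Pl}(U\cap V|V')=\mathrm{Pl}(U|V\cap V')\otimes\mathrm{Pl}(V|V')$ if $V\cap V'$ is possible.

**Alg3.** $a\otimes\bigoplus_i b_i=\bigoplus_i(a\otimes b_i)$, provided that all pairs multiplied here are in $Dom(\otimes)$ and both tuples added are in $Dom(\oplus)$.

**Alg4.** If $(a,c),(b,c)\in Dom(\otimes)$, $c\neq\bot$, and $a\otimes c\le b\otimes c$, then $a\le b$.

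By Alg2 with $U=\emptyset$, we have $\bot\otimes c=\bot$ on $Dom(\otimes)$. Hence, for possible $V$, $\mathrm{Pl}(U|V)\ne\bot$ iff $U\cap V$ is possible. In particular, no pair $(a,\bot)$ is in $Dom(\otimes)$. It is therefore harmless to assume, as I do, that $a\otimes\bot=\bot\otimes a=\bot$ for all $a$.

By Alg4, there is an operation $\oslash$ on $D$ such that
$$\mathrm{Pl}(U\cap V|V')\oslash\mathrm{Pl}(V|V')=\mathrm{Pl}(U|V\cap V')$$
whenever $V\cap V'$ is possible. *Division* means any such operation.

### 2.2 Bayesian Networks

Fix a dag $G$ on $\mathcal X$ and a topological order $<$. The *family* of $v$ consists of $v$ and its parents, and the *moral graph* joins any two members of a family. A set is *ancestral* if it contains the parents of its members. It is *convex* if it contains every directed path between two of its members. A node counts as its own descendant.

$G$ is *compatible* with Pl if each variable is independent of its nondescendants given its parents. The tables then have entries $d_v(a|p)$, equal to $\mathrm{Pl}(v=a|p)$ if the parent setting $p$ is possible and arbitrary otherwise. I use compatibility only through the following fact. It is the soundness of d-separation (Halpern, 2001, Theorem 5.7 and Corollary 5.8), in the equivalent form due to Lauritzen, Dawid, Larsen, and Leimer (1990).

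**Fact 2.1:** *Let $G$ be compatible with Pl, and let $X,Y,Z$ be disjoint subsets of an ancestral set $A$. Suppose that $Z$ separates $X$ from $Y$ in the moral graph of the dag induced on $A$. Then $\mathrm{Pl}(x|y\cap z)=\mathrm{Pl}(x|z)$ for all settings $x,y,z$ of $X,Y,Z$ such that $y\cap z$ is possible.*

### 2.3 Circuits

Fix a set $E$ of *observed* variables and a setting $e$ of $E$. The other variables are *hidden*. The task is to compute $\mathrm{Pl}(e)$; a conditional query is a quotient of two such values. I assume that some variable is hidden. I also assume that barren nodes have been deleted, so that every hidden variable has a child.

**Definition 2.2:** A *circuit* is a sequence of gates, each applying $\oplus$, $\otimes$, or $\oslash$ to two arguments. An argument is an earlier gate or an *input*: a table entry, $\bot$, or $\top$. The *size* is the number of gates. A circuit is *sound* for a class of measures if it outputs $\mathrm{Pl}(e)$ whenever it is run with the operations and tables of a measure in the class that is compatible with $G$. ∎

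## 3. Three Widths

For $B\subseteq\mathcal X$, let $\mathrm{Var}(B)$ consist of the members of $B$ and their parents. Divide it into three parts:

- $\mathrm{In}(B)=\mathrm{Var}(B)-B$;
- $\mathrm{Int}(B)$, the hidden members of $B$ all of whose children are in $B$;
- $\mathrm{Out}(B)=B-\mathrm{Int}(B)$.

The *boundary* of $B$ is $\partial B=\mathrm{In}(B)\cup\mathrm{Out}(B)$. It consists of the variables in $\mathrm{Var}(B)$ that are observed or lie in $\mathrm{Var}(\mathcal X-B)$. Thus $\partial\mathcal X=E$, and $\partial\{v\}$ is the family of $v$.

A partition of a convex set is *convex* if its parts are. It is *serial* if its parts can be listed so that no edge goes from a later part to an earlier one. Every serial partition is convex.

**Definition 3.1:** A *decomposition* of a set of nodes is a rooted tree of nonempty subsets. The root is the whole set, the leaves are singletons, and every other set $B$ is partitioned by its children $B_1,\ldots,B_k$, where $k\ge2$. The *bag* of this partition is $\partial B_1\cup\cdots\cup\partial B_k$. The *width* is the largest number of hidden variables in a bag.

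The *convex width* $c$ is the least width of a decomposition of $\mathcal X$ in which all partitions are convex. The *serial width* $s$ is defined likewise. Finally, $t$ is one more than the treewidth of the graph obtained by deleting $E$ from the moral graph. ∎

**Lemma 3.2:** *Every decomposition of $\mathcal X$ has width at least $t$. Hence $1\le t\le c\le s$.*

**Proof:** Give the leaf $\{v\}$ the bag $\partial\{v\}$, which is contained in the bag above it. A hidden variable $u$ lies in $\partial B$ iff the tree edge above $B$ separates two leaves whose bags contain $u$. So the bags containing $u$ form the subtree spanned by those leaves. Every family is a bag, so deleting $E$ from the bags gives a tree decomposition of the graph in question. ∎

**Theorem 3.3:** *The least size $L$ of a sound circuit satisfies the following bounds.*

| Class of measures | With division | Without division |
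|---|---|---|
| All | $2^t/(2n)\le L\le 4n^2\,2^t$ | $2^s/(2n)\le L\le 2n\,2^s$ |
| $\otimes$ commutative and associative | $2^t/(2n)\le L\le 4n^2\,2^t$ | $2^c/(2n)\le L\le 2n\,2^c$ |

*The last entry is unchanged if $\oplus$ is also required to be commutative and associative. Each lower bound holds already for circuits that are correct on one particular measure, in which every world is possible.*

Because a single measure suffices, an algorithm that branches on the values it sees can do no better, so long as it obtains new values only from the operations.

**Example 3.4:** Suppose that $G$ is a polytree, and root its underlying tree anywhere. Partition the subtree at $v$ into $\{v\}$ and the subtrees attached below $v$. List those attached through a parent of $v$ in $G$ before $\{v\}$, and the others after it. This partition is serial, and the hidden variables in its bag belong to the family of $v$. Hence $s=c=t$. So inference on polytrees (Pearl, 1988) remains efficient under Alg1–4 alone. ∎

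**Example 3.5:** Take a directed path
$$X_1\to\cdots\to X_m\to Y_1\to\cdots\to Y_m,$$
add the *rungs* $X_i\to Y_i$, and observe $Y_m$. Put $Y_0=X_m$. The sets $\{X_m,Y_{i-1},X_i,Y_i\}$ and $\{X_m,X_i,Y_i,X_{i+1}\}$, taken alternately, form a path decomposition of the moral graph. So $t\le4$.

In a convex decomposition, choose a set $B$ that contains both ends of some rung $X_i\to Y_i$, while none of its children contains a rung. By convexity, $B$ contains $X_i,\ldots,X_m,Y_1,\ldots,Y_i$, and hence an end of every rung. So every rung has exactly one end in some child of $B$, and the bag contains all the $X_j$. Thus $c\ge m=n/2$.

For this network, $64n^2$ operations suffice with division. Without it, $2^{n/2}/(2n)$ are needed, even if both operations are commutative and associative. In particular, for large $m$, no efficient run of variable elimination is sound. ∎

**Example 3.6:** Take two copies of the previous network, one primed. Replace $X_m\to Y_1$ and $X'_m\to Y'_1$ by $X_m\to Y'_1$ and $X'_m\to Y_1$. The sets $A_i=\{X_1,Y_1,\ldots,X_i,Y_i\}$ are now convex. Split $\mathcal X$ into the two copies, split $A_i$ into $A_{i-1}$, $\{X_i\}$, and $\{Y_i\}$, and do the same in the primed copy. This shows that $c\le5$.

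In a serial decomposition, choose a set $B$ that contains a rung of each copy, while none of its children does. Convexity again implies that $B$ contains an end of every rung. There are directed paths in both directions between any primed rung and any unprimed one, so two such rungs cannot lie in different children either. Hence, for one of the copies, no rung lies within a child. Thus $s\ge m=n/4$. ∎

## 4. Upper Bounds

In this section, all settings are consistent with $e$. I write $z_A$ for the restriction of $z$ to $A$, and $A_{<v}$ for the set of members of $A$ that precede $v$.

### 4.1 Inference Without Division

**Lemma 4.1:** *Let $v\in\mathrm{Out}(B)$. Suppose that $Z$ contains $S=(\partial B)_{<v}$, is disjoint from $\mathrm{Int}(B)$, and consists of nodes that precede $v$ or are not descendants of $B$. Then $\mathrm{Pl}(v=a|z)=\mathrm{Pl}(v=a|z_S)$ for every possible setting $z$ of $Z$.*

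**Proof:** Let $A$ be the least ancestral set containing $Z\cup\{v\}$. No descendant of $B$ in $A$ comes after $v$, so $v$ has no child in $A$. Put $C=\{v\}\cup(\mathrm{Int}(B)\cap A)$. If the family of a node of $A$ meets $C$, then that node is in $B$ and does not come after $v$. Its family is therefore contained in $C\cup S$. So $S$ separates $v$ from $Z-S$, and Fact 2.1 applies. ∎

**Proposition 4.2:** *A serial decomposition of width $r$ gives a division-free circuit of size at most $2n\,2^r$ that is sound for all measures. A convex decomposition gives such a circuit for the measures whose $\otimes$ is commutative and associative.*

**Proof:** For each set $B$ in the decomposition and each setting $y$ of $\partial B$, compute a value $F(B,y)$. At a leaf this is the table entry. If $B$ has children $B_1,\ldots,B_k$, listed in serial order when there is one, put
$$F(B,y)=\bigoplus_z F(B_k,z_{\partial B_k})\otimes\bigl(\cdots\otimes\bigl(F(B_2,z_{\partial B_2})\otimes F(B_1,z_{\partial B_1})\bigr)\bigr), \tag{1}$$
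where $z$ ranges over the settings of the bag that extend $y$. This takes at most $k2^r$ gates for all $y$ together. The tree has fewer than $2n$ edges, which gives the size bound.

Since $\bot$ is absorbing for $\otimes$ and $\bot\oplus\bot=\bot$, induction shows that if a term of (1) is not $\bot$, then $z$ extends to a setting $x$ of $\mathrm{Var}(B)$ that selects no entry $\bot$ from the tables of $B$.

I claim that $F(B,y)=\mathrm{Pl}(y_{\mathrm{Out}(B)}|V)$ whenever $V=y_{\mathrm{In}(B)}$ is possible. At the root, this is soundness. The claim holds at leaves. For the inductive step, note that the bag is $\mathrm{In}(B)\cup O$, where $O=\bigcup_j\mathrm{Out}(B_j)$. By Alg1, it suffices to show that the term for $z$ equals $\mathrm{Pl}(z_O|V)$. Since $B$ is convex, $\mathrm{In}(B)$ contains no descendant of $B$.

First suppose that $z$ is impossible. If the term were not $\bot$, take $x$ as above, and intersect $V$ with the events $v=x_v$, for $v\in B$, in topological order. By Fact 2.1, the conditional plausibility at each step is a table entry other than $\bot$. So $x$ would be possible, a contradiction. Both sides are therefore $\bot$.

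Now suppose that $z$ is possible. In the serial case, put $Z_j=\mathrm{In}(B)\cup\bigcup_{i<j}\mathrm{Out}(B_i)$. This set contains $\mathrm{In}(B_j)$ and no descendant of $B_j$. In the moral graph of the least ancestral set containing $B_j\cup Z_j$, the set $\mathrm{In}(B_j)$ therefore separates $B_j$ from all other nodes. By Fact 2.1 and induction,
$$F(B_j,z_{\partial B_j})=\mathrm{Pl}(z_{\mathrm{Out}(B_j)}|z_{Z_j}).$$
Repeated use of Alg2 shows that the term is $\mathrm{Pl}(z_O|V)$.

In the convex case, use Alg2 to expand $\mathrm{Pl}(z_O|V)$ one variable at a time, in topological order. Expand each $F(B_j,z_{\partial B_j})=\mathrm{Pl}(z_{\mathrm{Out}(B_j)}|z_{\mathrm{In}(B_j)})$ in the same way. By Lemma 4.1, applied to $B_j$, the factor belonging to $v\in\mathrm{Out}(B_j)$ equals $\mathrm{Pl}(v=z_v|z_{(\partial B_j)_{<v}})$ in both expansions. The two sides thus have the same factors, and are equal by commutativity and associativity. ∎

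### 4.2 Inference With Division

**Proposition 4.3:** *There is a circuit of size at most $4n^2\,2^t$ that is sound for all measures.*

**Proof:** Take a tree decomposition of the moral graph with at most $n$ clusters, each consisting of $E$ and at most $t$ hidden variables. Process the variables in topological order. For each cluster, maintain the table of unconditional plausibilities of the settings of its processed variables. Initially every table is the single entry $\top$.

To process $v$, choose a cluster $K_0$ that contains the family of $v$. Update its table by multiplying on the left by the entries for $v$. This is correct by Fact 2.1 and Alg2. Then move outward through the subtree of clusters containing $v$.

Suppose that $K$ has been updated, that $K'$ is the next cluster, and that $S=K\cap K'$. Sum the new and old tables of $K$ down to the variables in $S$, and divide. This gives $\mathrm{Pl}(v=a|z)$ for every possible setting $z$ of $S_{<v}$. Multiply the table of $K'$ on the left by these values.

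To justify this step, consider the moral graph of the ancestral set $\mathcal X_{<v}\cup\{v\}$. The neighbors of $v$ are its parents, which lie in $K_0$, and every path from $K_0$ to $K'$ meets $S$. So $S_{<v}$ separates $v$ from $K'_{<v}-S$. By Fact 2.1 and Alg2, the new entries are correct wherever the old entry is not $\bot$. Where it is $\bot$, here or in $K_0$, the new entry is $\bot$, which is also correct.

Each update uses at most $4\cdot2^t$ gates, and that of $K_0$ at most $2^t$. At the end, the sum of any one table is $\mathrm{Pl}(e)$. ∎

## 5. Lower Bounds

### 5.1 A Generic Measure

For each node $v$ and parent setting $p$, introduce an indeterminate $\theta_{v,p}$. Write $\theta_v(1|p)=\theta_{v,p}$ and $\theta_v(0|p)=1-\theta_{v,p}$. Let $\Theta$ be the unit cube of parameter values. For a setting $x$ of $\mathrm{Var}(B)$ and an event $U$, put
$$\theta_B(x)=\prod_{v\in B}\theta_v(x_v|x_{\mathrm{Par}(v)}),\qquad P_U=\sum_{w\in U}\theta_{\mathcal X}(w).$$

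Choose parameter values in $(0,1)$ that are algebraically independent over $\mathbb Q$. They define a positive probability measure $\mu$ compatible with $G$. Let $R$ be the finite set of its conditional probabilities.

As in Halpern's (1999) counterexample to Cox's theorem, the axioms fix the operations at only finitely many arguments. I use this freedom to view $\mu$ as a measure in three ways. In each, $0$ is absorbing for $\otimes$, and all unspecified results equal a new element $*$.

**M1.** $D=[0,1]\cup\{*\}$. The operation $\oplus$ is addition on pairs in $Dom(\oplus)$. The operation $\otimes$ is multiplication on $[0,1]$, and $a\oslash b=a/b$ for numbers $a\le b$ with $b\neq0$.

**M2.** This is M1, except that a product of nonzero numbers is $*$ unless the pair is in $Dom(\otimes)$.

**M3.** $D$ consists of $*$, a copy $D^+$ of $[0,\infty)$, and a copy $D^\times$ of $[0,1]$, where the two copies of a number are identified iff it is in $R$. The operation $\oplus$ is addition on $D^+$, and $\otimes$ is multiplication on $D^\times$. In addition, $0$ is an identity for $\oplus$ and $1$ is an identity for $\otimes$ throughout $D$.

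Order $R$ as usual, and let the other elements lie between $0$ and $1$ and be otherwise incomparable. Alg1–4 hold in each case, since every operation they mention is ordinary arithmetic within $R$. In M1, $\otimes$ is commutative and associative. In M3 both operations are. To see this, start with the semigroup $((0,\infty),+)$ or $((0,1),\times)$, add elements that give $*$ when combined with anything, and then adjoin the identity and, for $\otimes$, the zero.

Take a smallest circuit that outputs $\mu(e)$ in one of these structures, allowing division only for M1. Every gate leads to the output, and no gate repeats the value of an input or an earlier gate. So no gate has value $0$. None has value $*$, since that value would reach the output. It follows that no gate has an argument $0$.

Every gate therefore performs ordinary arithmetic on positive numbers, and I identify it with the rational function of $\theta$ that it computes. Call an input or gate *proper* if its value is in $R$. By algebraic independence, one with value $\mu(U|V)$ computes $P_{U\cap V}/P_V$. We obtain the following properties.

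- In M1, the two arguments of each addition have a ratio of the form $P_U/P_{U'}$.
- In M2, every gate is proper, and the arguments of each multiplication have the form $P_U/P_V$ and $P_V/P_T$ with $U\subseteq V\subseteq T$.
- In M3, an addition that feeds a multiplication is proper, as is a multiplication that feeds an addition. So every addition is a sum, and every multiplication a product, of earlier proper gates and inputs.

### 5.2 Tame Polynomials

A real polynomial $g$ is *tame* if it is nonzero, is nonnegative on $\Theta$, and has total degree at most 1 in the parameters of each node. Its *scope* $\mathrm{sc}(g)$ is the set of nodes whose parameters it involves. For $U\neq\emptyset$, $P_U$ is tame, and sums of tame polynomials are tame. Degrees add under multiplication, so the factors in any factorization of a tame polynomial have disjoint scopes. Each factor therefore has constant sign on $\Theta$ and can be taken to be tame.

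To *force* $v$ to $a$ is to substitute $\theta_v(a|p)=1$ for all $p$. For $v\in\mathrm{sc}(g)$ and $u$ in the family of $v$, say that $g$ *sees $u=a$ at $v$* if either

- $u=v$, and forcing $v$ to $a$ does not turn $g$ into the zero polynomial; or
- $u$ is a parent of $v$, and $g$ involves some $\theta_{v,p}$ with $p_u=a$.

Let $\Lambda(g)$ be the undirected graph on $\mathrm{sc}(g)$ that joins $u$ to its child $v$ if $g$ sees both values of $u$ at $u$, and both values of $u$ at $v$. A *component of $g$* is a connected component of $\Lambda(g)$.

Since the tables are normalized, we cannot follow a monomial through a circuit. The next definition serves in its place. For a setting $y$ of $\partial B$, let $\varphi_{B,y}=\sum_x\theta_B(x)$, summed over the settings $x$ of $\mathrm{Var}(B)$ that extend $y$.

**Definition 5.1:** A world $w$ *activates* a tame polynomial $g$ *on* $B$ if

**A1.** $g\le C\varphi_{B,w_{\partial B}}$ on $\Theta$ for some constant $C$, and

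**A2.** forcing every $v\in B$ to $w_v$ does not turn $g$ into the zero polynomial. ∎

Every world consistent with $e$ activates $P_e=\varphi_{\mathcal X,e}$ on $\mathcal X$.

**Lemma 5.2:** *Suppose that $w$ activates $g$ on $B$, and that all polynomials mentioned are tame.*

*(a) $B$ is a union of components of $g$, and $w$ activates $g$ on every union of components contained in $B$.*

*(b) $w_{\partial B}$ is determined by $g$ and $B$.*

*(c) If $g=g_1+g_2$, then $w$ activates $g_1$ or $g_2$ on $B$.*

*(d) If $g=g_1\cdots g_k$, then $\Lambda(g_j)$ is the subgraph of $\Lambda(g)$ induced on $\mathrm{sc}(g_j)$, each component of $g$ in $B$ is a component of some $g_j$, and $w$ activates $g_j$ on $B\cap\mathrm{sc}(g_j)$.*

*(e) $w$ activates every tame multiple of $g$ on $B$.*

**Lemma 5.3:** *The scope of every $P_U$ is ancestral. If $\emptyset\ne U\subseteq V$ and $g=P_U/P_V$ is a polynomial, then*

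*(a) $g$ is tame, and its scope is the convex set $\mathrm{sc}(P_U)-\mathrm{sc}(P_V)$;*

*(b) if $g$ satisfies A1 for $B$ and $w$, and $u\in\mathrm{In}(B)\cap\mathrm{sc}(g)$, then forcing $u$ to $1-w_u$ turns $g$ into zero.*

Both lemmas are proved in the appendix.

The two lower bounds follow the same plan. From a circuit of size $L$, we extract at most $2nL$ *patterns*, each a setting of a bag. For every world $w$ consistent with $e$, we build a decomposition in which the restriction of $w$ to each bag containing a hidden variable is a pattern. If all these decompositions have width at least $r\ge1$, then every such $w$ matches a pattern that fixes at least $r$ hidden variables. Such a pattern matches at most a fraction $2^{-r}$ of these worlds, so
$$2nL\ge2^r. \tag{2}$$

### 5.3 Circuits With Division

The next result concerns ordinary arithmetic and places no restriction on multiplications or divisions.

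**Proposition 5.4:** *Suppose that a circuit of size $L$ with operations $+,\times,\div$ computes $P_e$ from the entries $\theta_v(a|p)$ and positive constants. If the ratio of the arguments of each addition is a ratio of tame polynomials, then $L\ge2^t/(2n)$.*

**Proof:** Say that an irreducible polynomial *occurs* at an input or gate if it divides the numerator or denominator of its function in lowest terms. Nothing occurs for the first time at a multiplication or division. At an addition $a+b$, fix coprime tame polynomials $p,q$ with $a/b=p/q$. Their irreducible factors occur at $a$ or $b$, and $a+b=(b/q)(p+q)$. So anything that first occurs here divides the tame polynomial $p+q$.

Define the patterns as follows. Choose an addition, a component $B$ of its $p+q$, and $f\in\{p,q\}$. If some world activates $f$ on $B$, partition $B$ into components of $f$, and record that world's values on the bag. By Lemma 5.2(a,b), these values do not depend on the world. There are at most $2nL$ patterns.

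Fix $w$ consistent with $e$. I claim that if $h$ is a tame irreducible polynomial occurring in the circuit, $B$ is a component of $h$, and $w$ activates $h$ on $B$, then $B$ has a decomposition on each of whose bags $w$ restricts to a pattern.

Use induction on the first occurrence of $h$. At an input, $B$ is a singleton. Otherwise, $h$ divides the polynomial $p+q$ of an addition. By Lemma 5.2(e), $w$ activates $p+q$ on $B$. By parts (a) and (d), $B$ is a component of $p+q$. By (c), $w$ activates one summand, say $p$, on $B$.

Partition $B$ into components of $p$. The restriction of $w$ to the bag is a pattern. By (d) and (a), each part is a component of an irreducible factor of $p$, and $w$ activates that factor on it. These factors occur earlier, so the induction hypothesis decomposes the parts. This proves the claim. (Here and below, partitions with a single part are omitted from the tree.)

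Finally, partition $\mathcal X$ into the components of $P_e$. By Lemma 5.2(a,b), all worlds consistent with $e$ agree on this bag, so it contains no hidden variable. The irreducible factors of $P_e$ occur at the output, so by (d) and (a) the claim applies to every part. The resulting decomposition has width at least $t$ by Lemma 3.2, and (2) completes the proof. ∎

### 5.4 Circuits Without Division

Without division, the decomposition can be made to respect the directions of the edges. The difficulty is that a gate may involve nodes that later cancel, so the set on which it is activated is not determined by the gate. The proof deals with this by finding canonical pieces of such sets.

**Proposition 5.5:** *A division-free circuit that outputs $\mu(e)$ has size at least $2^s/(2n)$ in M2, and at least $2^c/(2n)$ in M3.*

**Proof:** Take a smallest circuit, of size $L$. Its gates compute polynomials. By Lemma 5.3(a) and Section 5.1, proper gates and additions are tame.

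Let *admissible* mean serial for M2 and convex for M3. Admissibility is preserved by restricting a partition to a convex subset, and by refining its parts admissibly. So the common refinement of two admissible partitions is admissible. A convex union $B$ of components of $g$ therefore has a finest admissible partition $\Pi_g(B)$ into unions of components. Moreover,
$$\Pi_g(B)=\Pi_g(B_1)\cup\cdots\cup\Pi_g(B_k) \tag{3}$$
whenever $B_1,\ldots,B_k$ is an admissible partition of $B$ into unions of components.

Call such a $B$ *closed* for $g$ if $\mathrm{In}(B)\cap\mathrm{sc}(g)=\emptyset$. A *cell* of $g$ is a member of $\Pi_g(B)$ for some closed $B$. If $B$ and $B'$ are closed, then no edge goes from $B-B'$ to $B\cap B'$, so these two sets partition $B$ serially. The same holds with $B$ and $B'$ exchanged. By (3), if a member of $\Pi_g(B)$ meets a member of $\Pi_g(B')$, then both belong to $\Pi_g(B\cap B')$ and are equal. Hence $g$ has at most $n$ cells.

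To define the patterns, choose an addition $g$, a cell $K$ of $g$, and an argument $f$ of $g$. If some world activates $f$ on $K$, record its values on the bag of $\Pi_f(K)$. By Lemma 5.2(a,b), this gives at most $2nL$ patterns.

Fix $w$ consistent with $e$. I claim that if $g$ is proper or an addition, and $w$ activates $g$ on a closed set $B$, then each member of $\Pi_g(B)$ has an admissible decomposition on each of whose bags $w$ restricts to a pattern. The proof is by induction along the circuit. For an input, $|B|\le1$, and there is nothing to prove.

*Multiplications.* Write $g=g_1\cdots g_k$ with the $g_j$ earlier and proper, taking the two arguments of $g$ in the case of M2. Put $B_j=B\cap\mathrm{sc}(g_j)$. The nonempty $B_j$ form a convex partition of $B$, by Lemma 5.3(a). In M2 it is serial. Indeed, there $g_1=P_U/P_V$ and $g_2=P_V/P_T$, and the ancestral set $\mathrm{sc}(P_V)$ contains $B_2$ and is disjoint from $B_1$.

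By Lemma 5.2(d), $w$ activates $g_j$ on $B_j$, and $g$ and $g_j$ have the same components there. The set $B_j$ is closed for $g_j$, since $\mathrm{In}(B_j)\subseteq\mathrm{In}(B)\cup(B-\mathrm{sc}(g_j))$. By (3), $\Pi_g(B)=\bigcup_j\Pi_{g_j}(B_j)$, so the induction hypothesis applies.

*Additions.* By Lemma 5.2(c), $w$ activates an argument $f$ of $g$ on $B$. Write $g$ as a sum of proper terms, of which $f$ is a subsum. Each term is at most $g$, and so satisfies A1.

Suppose that some $u\in\mathrm{In}(B)$ is in the scope of a term. Forcing $u$ to $1-w_u$ turns all terms involving $u$ into zero, by Lemma 5.3(b). It changes neither the other terms nor $g$, since $B$ is closed for $g$. So a nonempty sum of tame polynomials is zero, which is impossible. Hence $B$ is closed for $f$.

Let $K\in\Pi_g(B)$. By Lemma 5.2(a), $w$ activates $g$ on $K$. It also activates $f$ on $K$: A1 holds because $f\le g$, and A2 holds because it holds for the larger set $B$. So $K$ is a union of components of $f$, and $w$ restricts to a pattern on the bag of $\Pi_f(K)$. By (3), the parts of $\Pi_f(K)$ belong to $\Pi_f(B)$. The induction hypothesis decomposes them, proving the claim.

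Apply the claim to the output $P_e$ and the closed set $\mathcal X$. As before, the bag of $\Pi_{P_e}(\mathcal X)$ contains no hidden variable. We obtain an admissible decomposition of $\mathcal X$ for every $w$, and (2) gives both bounds. ∎

**Proof of Theorem 3.3:** The upper bounds are Propositions 4.2 and 4.3. Both lower bounds with division follow from Proposition 5.4, applied to M1. Those without division follow from Proposition 5.5. ∎

## 6. Conclusion

Halpern's axioms suffice for inference within the treewidth bound, provided that the division implicit in Alg4 is available as an operation. If only $\oplus$ and $\otimes$ are available, the cost is governed by the serial or convex width, and bounded treewidth does not make inference tractable.

The results for M1 and M2 can be read without mentioning plausibility. For almost every choice of probability tables, the shortest derivation of the probability of $e$ by the sum and product rules has length $2^s$, up to a polynomial factor. This is so even if the derivation may use arbitrary events and every true equality between conditional probabilities. Adding the quotient rule changes the exponent to exactly $t$.

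Two questions remain open. First, Halpern's remark about inference concerns his BN-compatible domains. M3 meets his requirement that both operations be commutative and associative, but I do not claim that it meets all the others. I do not know whether those further requirements allow division-free inference within the treewidth bound. Second, the lower bound with division uses a nonassociative $\oplus$, and I have not proved it for the class in which both operations are commutative and associative.

## Appendix A. Proofs

Three preliminary lemmas are needed for Lemmas 5.2 and 5.3.

**Lemma A.1:** *If $g$ is tame and $g\le C\varphi_{B,y}$ on $\Theta$, then*
$$g=\sum_x\theta_B(x)\,r_x, \tag{4}$$
*where $x$ ranges over the settings of $\mathrm{Var}(B)$ extending $y$, and each $r_x$ is a polynomial that is nonnegative on $\Theta$ and involves no parameter of $B$.*

**Proof:** Use induction on $|B|$; the empty case is trivial. Let $v$ be the last member of $B$, and put $B'=B-\{v\}$. Since hidden nodes have children, $v\in\mathrm{Out}(B)$. Use $\lambda_p=\theta_v(y_v|p)$ as coordinates for the table of $v$. We have $\partial B'=\mathrm{Var}(B')\cap(\partial B\cup\mathrm{Par}(v))$, so
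$$\varphi_{B,y}=\sum_p\lambda_p\,\varphi_{B',y^p}.$$
Here $p$ ranges over the parent settings consistent with $y$, and $y^p$ is the setting of $\partial B'$ given by $y$ and $p$.

The polynomial $g$ is affine in the table of $v$, and vanishes on the face of $\Theta$ where all these $\lambda_p$ are zero. Hence $g=\sum_p\lambda_pg_p$, with the same range of $p$ and with $g_p$ free of the parameters of $v$. Setting one $\lambda_p$ to 1 and the rest to 0 shows that $0\le g_p\le C\varphi_{B',y^p}$. Apply the induction hypothesis to each nonzero $g_p$. ∎

Let $x$ be a setting of $\mathrm{Var}(B)$. Call tables for $B$ *strict for $x$* if $\theta_v(x_v|p)=0$ for all $v\in B$ and all $p\neq x_{\mathrm{Par}(v)}$.

**Lemma A.2:** *Under tables that are strict for $x$, if $\theta_B(x')\neq0$ and $x'$ agrees with $x$ on $\mathrm{Out}(B)$, then $x'=x$.*

**Proof:** Otherwise, let $u$ be the last variable at which they differ. Since $u\in\mathrm{In}(B)\cup\mathrm{Int}(B)$, it has a child $v\in B$. Then $x'_v=x_v$, so the factor for $v$ in $\theta_B(x')$ is zero. ∎

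**Lemma A.3:** *In the situation of Lemma A.1, let $S=\{x:r_x\neq0\}$. Then $B\subseteq\mathrm{sc}(g)$. For $v\in B$ and $u$ in its family, $g$ sees $u=a$ at $v$ iff $x_u=a$ for some $x\in S$.*

**Proof:** The "only if" direction is immediate from (4). For the rest, take $x\in S$, which is nonempty since $g\neq0$. Forcing all of $B$ to the values in $x$ turns $g$ into $r_x$. So forcing just $v$ to $x_v$ does not give zero.

Next use the strict tables for $x$ in which every entry selected by $x$ is 1. By Lemma A.2, $g$ again becomes $r_x$. If the single entry $\theta_v(x_v|x_{\mathrm{Par}(v)})$ is changed to 0, the tables are still strict, and $g$ becomes zero. So $g$ involves $\theta_{v,p}$ for $p=x_{\mathrm{Par}(v)}$. Thus $v\in\mathrm{sc}(g)$, and $g$ sees $u=x_u$ at $v$ for every $u$ in the family. ∎

**Proof of Lemma 5.2:** Take the expansion (4) with $y=w_{\partial B}$, and let $S$ be as in Lemma A.3. By A2, $w_{\mathrm{Var}(B)}\in S$.

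(a) If an edge $u\to v$ has exactly one end in $B$, then $u\in\partial B$. By Lemma A.3, $g$ sees only one value of $u$ at that end, so the edge is not in $\Lambda(g)$. Hence $B$ is a union of components.

Let $K\subseteq B$ be a union of components, and let $u\in\partial K$. If $u\in\partial B$, then $u$ is constant on $S$. Otherwise, $u$ and its children all lie in $B$, and some edge $u\to v$ has exactly one end in $K$. That edge is not in $\Lambda(g)$, so Lemma A.3 again shows that $u$ is constant on $S$.

Every $x\in S$ therefore agrees with $w$ on $\partial K$, and so $\theta_B(x)\le\varphi_{K,w_{\partial K}}$ on $\Theta$. Since the $r_x$ are bounded on $\Theta$, A1 holds for $K$. Condition A2 passes from $B$ to its subsets.

(b) For $u\in\partial B$, choose $v\in B$ whose family contains $u$. By Lemma A.3, $w_u$ is the only value of $u$ that $g$ sees at $v$.

(c) Both summands inherit A1, and at least one inherits A2.

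(d) The scopes of the factors are disjoint. So what $g$ sees at $v$ is exactly what the factor with $v$ in its scope sees there. This proves the first assertion.

For the second, suppose that an edge $u\to v$ of $\Lambda(g)$ within $B$ has its ends in the scopes of different factors. Choose $p$ with $p_u=0$ such that $g$ involves $\theta_{v,p}$. Differentiate $g$ with respect to $\theta_{v,p}$, and force $u$ to 1. These operations act on different factors and leave each nonzero, so the result is nonzero. But every term of (4) involving $\theta_{v,p}$ has $x_u=0$, and forcing $u$ to 1 turns it into zero. This is a contradiction.

So $B_j=B\cap\mathrm{sc}(g_j)$ is a union of components of $g$, and by (a), $w$ activates $g$ on it. Fixing the parameters of the other factors at a point of $\Theta$ where they are positive gives A1 for $g_j$ and $B_j$. Condition A2 passes from $g$ to its factors.

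(e) The cofactor is bounded on $\Theta$, which gives A1. Its scope is disjoint from $B\subseteq\mathrm{sc}(g)$, which gives A2. ∎

**Proof of Lemma 5.3:** Suppose that $P_U$ involves $\theta_{v,p}$, and let $u$ be a parent of $v$. The derivative of $P_U$ with respect to $\theta_{v,p}$ is nonzero. Only worlds in which $u=p_u$ contribute to it, so it becomes zero when $u$ is forced to $1-p_u$. Hence $P_U$ involves a parameter of $u$, and its scope is ancestral.

(a) We have $P_U=gP_V$, and $g$ is positive in the interior of $\Theta$. So $g$ is tame and has the stated scope. A difference of two ancestral sets is convex.

(b) On $\Theta$ we have $P_U\le g\le C\varphi$, where $\varphi=\varphi_{B,w_{\partial B}}$. Let $w'\in U$. At any point of $\Theta$ where all the entries selected by $w'$ are 1, we have $P_U=1$, and so $\varphi\neq0$.

First choose the point that forces every variable to its value in $w'$. This shows that $w'$ agrees with $w$ on $\mathrm{Out}(B)$. Next choose such a point at which the tables of $B$ are strict for $w'_{\mathrm{Var}(B)}$. Some $x$ extending $w_{\partial B}$ has $\theta_B(x)\neq0$ there, and Lemma A.2 gives $x=w'_{\mathrm{Var}(B)}$. In particular, $w'_u=w_u$.

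This holds for every $w'\in U$, so forcing $u$ to $1-w_u$ turns $P_U$ into zero. It leaves $P_V$ unchanged, because $u\in\mathrm{sc}(g)$ and the scopes of $g$ and $P_V$ are disjoint. It must therefore turn $g$ into zero. ∎
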